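\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{Online Frank--Wolfe Has Optimal Running Time\\ under the Strong Exponential Time Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

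\begin{document}
\maketitle

\begin{abstract}
Projection-free methods are meant to save time on decision sets that are known to the learner. The existing lower bounds concern a different situation, in which the set is hidden behind an oracle. They leave open whether every fast program for linear optimization can be turned into an equally fast learner with $\sqrt T$ regret.

We show that it cannot, unless the Strong Exponential Time Hypothesis fails. We construct a fixed sequence of explicit polytopes on which exact linear optimization takes nearly linear time, and on which no learner of any kind attains regret $T^{3/4-c}$, for any $c>0$, in nearly linear time per round. This holds for oblivious linear losses and after arbitrary polynomial preprocessing. It answers the running-time form of a question of Hazan and Minasyan and determines the whole tradeoff between time and regret. The same construction gives tight time lower bounds for strongly convex losses, for approximate projection, for the offline Frank--Wolfe method, and for the subgradient and accelerated gradient methods.
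\end{abstract}

\section{Introduction}

Projection-free learning rests on an observation about running time: on many decision sets, we know how to maximize a linear function much faster than we know how to project. Online Frank--Wolfe \cite{HK12} turns one linear optimization per round into regret $T^{3/4}$, whereas projections give $\sqrt T$. Equivalently, it needs $\eta^{-4}$ linear optimizations to bring its average regret down to $\eta$.

Hazan and Minasyan \cite{HM20} showed that a method of a different kind can do better. Their sampled Follow-the-Perturbed-Leader algorithm needs $\eta^{-3}$ calls for smooth losses, at the price of a factor polynomial in the dimension $d$. They asked whether this factor can be removed. Three recent papers \cite{Sin26,WGKT26,Agg26} show that it cannot if the learner reaches the set only through its oracle.

In applications, however, the set is known and the oracle is a program, which the learner may read or ignore. Such a learner needs no oracle calls at all, so oracle lower bounds say nothing about it. Looking inside the program can help a great deal. For paths in an acyclic graph \cite{TW03} and for leading eigenvectors \cite{PCA26}, it gives $\sqrt T$ regret on linear losses for no more than the cost of one linear optimization per round. The underlying question is whether this is always possible. To pose it, we replace the call count of \cite{HM20} by running time.

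\begin{definition}\label{def:exp}
Fix a sequence of sets $\K_d\subset\R^d$. An algorithm has {\bf time exponent} $e$ if, given $d$ and $\eta\in[1/d,1]$, it reaches expected error $d^{o(1)}\eta$ in total time $d^{1+o(1)}\eta^{-e}$. A learner chooses its own horizon $T$ as a function of $d$ and $\eta$, and its error is its average regret.
\end{definition}

If the sets are bounded and linear optimization takes nearly linear time, Online Frank--Wolfe has time exponent $4$. A dimension-free version of the Hazan--Minasyan bound would give exponent $3$. Projections as fast as linear optimization would give $2$.

\subsection{Our Results}

We prove that $4$ is optimal among all algorithms.

\begin{theorem}[informal]
There is an explicit sequence of polytopes $\K_d\subset\R^d$ over which a randomized algorithm maximizes any linear function exactly in time $\tO(d)$. Unless the randomized Strong Exponential Time Hypothesis (SETH) fails, every learner for linear losses on these polytopes has time exponent at least $4$. In particular, no learner that takes time $d^{1+o(1)}$ per round has regret $d^{o(1)}T^{3/4-c}$ for a constant $c>0$.
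\end{theorem}

There is one polytope for each $d$ in the sequence. The learner may be designed for it, may preprocess it for any polynomial time, and may distribute its work over the rounds as it likes. It may also play outside the set and pay for the distance, so the hardness is not a matter of numerical precision. Linear losses are smooth, so a polynomial factor in $d$ is unavoidable in any $T^{2/3}$ bound that is attained in nearly linear time per round. Table~\ref{tab} lists the other consequences of the construction.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|c|l|}
\hline
Task & $\tO(d)$-time primitive & Exponent & Matching method\\
\hline
Online, linear or smooth losses & linear optimization & $4$ & \cite{HK12}\\
Online, smooth and strongly convex & linear optimization & $3$ & \cite{GK21}\\
Approximate projection & linear optimization & $2$ & \cite{FW56}\\
Offline, smooth & linear optimization & $1$ & \cite{FW56}\\
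Offline, Lipschitz, on a ball & subgradient & $2$ & \cite{NY83}\\
Offline, smooth, on a ball & gradient & $1/2$ & \cite{Nes04}\\
\hline
\end{tabular}
\caption{Optimal time exponents under SETH. All six lower bounds are proved here.}\label{tab}
\end{table}

\paragraph{Techniques.}
Oracle lower bounds use a chain of vertices lying in hidden directions, arranged so that each call reveals one more. We make each direction the solution of a computational puzzle. Two obstacles have to be overcome.
\begin{enumerate}
\item The program for linear optimization is public, so it knows no more than the learner does. It has time to solve only one puzzle. Yet it must answer every query exactly, including a query that points at the far end of the chain.
\item The losses contain the hidden directions. A reduction that computed the losses in advance would already have solved the problem it is supposed to solve.
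\end{enumerate}
For the first, the $i$-th direction is a list-decodable encoding of the solutions to the first $i$ puzzles. A query that is correlated with this direction therefore contains those solutions, and the program recovers them from the query. The puzzles have unique solutions that are cheap to check, so false candidates can be discarded. For the second, we decode the learner's plays in the same way. In each round the learner either suffers a definite loss or hands over the solutions needed to write down the current loss function. A learner with low regret thus does nearly all of the reduction's work.

\paragraph{Paper structure.}
Section~\ref{sec:setting} fixes the model, and Section~\ref{sec:main} gives the construction and the formal statements. Section~\ref{sec:loo} contains the algorithm for linear optimization, and Section~\ref{sec:hard} the lower bounds. The proof for first-order methods and three auxiliary proofs are in the appendix.

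\subsection{Related Work}

\paragraph{Oracle lower bounds.}
Jaggi \cite{Jag13} and Lan \cite{Lan13} bound the number of linear optimizations needed offline. Online, the $T^{3/4}$ barrier was established by Sinha \cite{Sin26}, by Weibel, Gaillard, Koolen and Taylor \cite{WGKT26}, and by Aggarwal \cite{Agg26}. With $m$ calls per round the rate is $\max\{T^{3/4}m^{-1/4},\sqrt T\}$ \cite{WGKT26}. These unconditional results are the closest to ours. Our chain follows their idea of keeping one comparator ahead of the learner, and we claim no novelty for that geometry. Chains that are stable under small perturbations go back to \cite{Nem94,WS16}. Our outer body plays a role similar to the wall function of \cite{BJLLS19}.

\paragraph{The running time of optimization.}
Combettes and Pokutta \cite{CP21} compare the best known algorithms for linear optimization and for projection on common sets. Hazan and Koren \cite{HK16} prove time lower bounds for learning with black-box optimization oracles. Backurs, Indyk and Schmidt \cite{BIS17} use SETH to show that certain risk minimization problems are hard to solve to high accuracy. We know of no earlier result showing that the iteration count of a method in Table~\ref{tab} is optimal as a running time on explicit instances.

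\paragraph{Verifiable computation.}
Our puzzles are the Merlin--Arthur proofs of Williams \cite{Wil16}; see also \c{}Bj\"orklund and Kaski \cite{BK16}. Ball, Rosen, Sabin and Vasudevan \cite{BRSV18} use related polynomials to build proofs of work. Paths with verifiable states appear in hardness results for local search and Nash equilibria \cite{HY17,CHKPRR19}. Unlocking a secret by decoding a correlated input is the idea of the fuzzy vault \cite{JS06}. Our contribution is to make these ideas compatible with convexity and exact linear optimization, with no loss in the exponent.

\section{Problem Setting}\label{sec:setting}

Norms are Euclidean unless marked otherwise, and $\B$ is the unit ball. Let $\K\subset D\B$ be convex and compact. In round $t$ the learner outputs $x_t\in 2D\B$ and is then given the whole loss function $f_t$. The losses are fixed in advance. We consider \emph{linear} losses $\ip{g_t}{x}$ and \emph{quadratic} losses $\ip{g_t}{x}+\frac12\|x\|^2$, where $\|g_t\|\le G$ and additive constants are allowed. The regret is
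\begin{equation}\label{eq:regret}
\mathcal R_T=\sum_{t=1}^T\big(f_t(x_t)+G\dist(x_t,\K)\big)-\min_{x\in\K}\sum_{t=1}^Tf_t(x).
\end{equation}
This is the usual regret for a learner that stays in $\K$. In our instances $D$ and $G$ are polylogarithmic in $d$, so their values do not affect time exponents.

\paragraph{Computation.}
Algorithms run on a randomized word RAM, and $\tO$ hides factors polylogarithmic in $d$. A vector is a list of integers over a common denominator, each with polylogarithmically many bits. Plays are written out, so a round takes at least $d$ steps. Before seeing its input, an algorithm may preprocess for time $d^{O(1)}$ free of charge.

\begin{assumption}\label{ass}
There is an integer $\ell\ge1$ with the following property. For no $\delta>0$ does a randomized algorithm with running time $O(2^{(1-\delta)n})$ count, with success probability $2/3$, the satisfying assignments of every $\{\wedge,\vee,\neg\}$-formula with $n$ variables and size at most $n^\ell$.
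\end{assumption}

Randomized SETH \cite{IP01} implies this with $\ell=2$, by the sparsification lemma \cite{IPZ01}. The assumption asks for less than SETH, since it concerns counting and general formulas.

\paragraph{List Decoding.}
We use the following result.

\begin{theorem}[Guruswami and Sudan \cite{GS99}]\label{thm:gs}
Let $H\subseteq\F_q^2$, and let $A,\Delta\in[q]$ satisfy $A^2>\Delta|H|$. In time polynomial in $q$, one can list all polynomials over $\F_q$ of degree at most $\Delta$ whose graphs contain at least $A$ points of $H$.
\end{theorem}

\section{Construction and Main Theorem}\label{sec:main}

The polytopes are indexed by an integer $h$, which is always assumed to be sufficiently large. Put
\begin{equation}\label{eq:param}
\begin{gathered}
\eps=2^{-h},\qquad k=\eps^{-2},\qquad L=2k^2,\qquad \kappa=L^{-2},\qquad \gamma=L^{-3},\\
q=L^{22},\qquad d=L^C,\qquad r=(\log_2d)^{\ell+1}.
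\end{gathered}
\end{equation}
Several steps below take time $L^{O(1)}$, with exponents that do not depend on $C$. We fix an integer $C\ge47$ for which each of them takes time at most $d/L$. Note that $d^{o(1)}=\eps^{-o(1)}$. Let $p$ be the least prime above $d$, which a sieve finds in time $\tO(d)$.

\paragraph{Puzzles.}
Read each $s\in\{\pm1\}^r$ as the description of a formula $F_s$ with at most $r$ leaves. Invalid descriptions stand for the constant false. The variables of $F_s$ form three groups, of sizes $\log_2L$, $\log_2L$ and $\log_2(d/L)$. Replacing $\neg u$, $u\wedge v$ and $u\vee v$ by $1-u$, $uv$ and $u+v-uv$ gives a polynomial $\hat F_s$ over $\F_p$.

Let $\chi$ be the vector of $\log_2L$ polynomials of degree less than $L$ such that $\chi(\xi)$ is the binary expansion of $\xi$ for $\xi=0,\dots,L-1$. For $i\in[L]$, the \emph{solution of puzzle $i$} is the coefficient list of
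\[
P_{s,i}(\xi)=\sum_{u\in\{0,1\}^{\log_2(d/L)}}\hat F_s\big(\chi(i-1),\chi(\xi),u\big).
\]

\begin{lemma}[after \cite{Wil16}]\label{lem:puzzle}
Each $P_{s,i}$ has degree less than $rL$. It can be evaluated at a point in time $\tO(d/L)$, and its coefficients can be computed in time $\tO(d)$.
\end{lemma}

Solving many puzzles together saves almost nothing. Call $N=N(h)\le k^2$ \emph{admissible} if it is a power of two that can be computed in time polynomial in $h$.

\begin{lemma}\label{lem:prefix}
Suppose Assumption~\ref{ass} holds. Let $c\in(0,1]$ and let $N$ be admissible. No algorithm with running time $\tO(\eps^cNd)$ outputs $P_{s,1},\dots,P_{s,N}$ with probability at least $2/3$ on every input $s$, even after preprocessing.
\end{lemma}

\paragraph{Hidden directions.}
Write the solutions of puzzles $1,\dots,i$ as one bit string in a fixed format. Its length is at most $rL^2\lceil\log_2p\rceil\le L^3$. Let $M_{s,i}$ be the polynomial over $\F_q$ that has these bits as its coefficients. A polynomial $M$ over $\F_q$ is encoded by the unit vector
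\[
\mathrm{Enc}(M)=q^{-1/2}\sum_{\xi\in\F_q}e_{(\xi,M(\xi))}\in\R^{\F_q\times\F_q}.
\]
Reserve $2L$ disjoint blocks of $q^2$ coordinates in $\R^{d-r}$, two for each $i\in[L]$. Let $a_{s,i}$ and $b_{s,i}$ be the copies of $\mathrm{Enc}(M_{s,i})$ in the two blocks of index $i$. For fixed $s$ these $2L$ vectors are orthonormal.

\paragraph{The polytope.}
Write points as $x=(x^\circ,x')\in\R^r\times\R^{d-r}$. The \emph{chain} of $s$ consists of the points
\begin{equation}\label{eq:chain}
v_{s,j}=\Big(\big(1-\tfrac{\kappa j}{r}\big)s,\ w_{s,j}\Big),\qquad
w_{s,j}=b_{s,j}+\frac1k\sum_{i<j}a_{s,i},\qquad j\in[L].
\end{equation}
We have $\|w_{s,j}\|^2\le1+L/k^2=3$. Let $\mathcal P\subset\R^{d-r}$ be the convex hull of the signed permutations of the vector with entries $\lambda_i=2^{-\lfloor\log_4i\rfloor}$. It is a rational substitute for the ball.

\begin{lemma}\label{lem:ball}
$\B\subset\mathcal P\subset2\sqrt{1+\ln d}\,\B$.
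\end{lemma}

Finally, define the \emph{outer body} and the decision set by
\[
\mathcal W=\{u\in[-1,1]^r:\|u\|_1\le r-1\}\times3\mathcal P,\qquad
\K_d=\conv\big(\mathcal W\cup\{v_{s,j}:s\in\{\pm1\}^r,\ j\in[L]\}\big).
\]
The first factor of $\mathcal W$ is a cube with its corners cut off, and one chain sits at each missing corner. By Lemma~\ref{lem:ball}, we have $\B\subset\K_d\subset r\B$, and
\begin{equation}\label{eq:rho}
2\|x'\|\le12\sqrt{1+\ln d}\le r-1\qquad\text{for all }x\in\K_d.
\end{equation}
We take $D=r$ and $G=r^2$.

\begin{theorem}\label{thm:main}
The polytopes $\K_d$ have the following properties.
\begin{enumerate}
\item[(a)] For every $y$ and every $\sigma\in(0,1/2)$, Algorithm~\ref{alg:loo} runs in time $\tO(d\log(1/\sigma))$, without preprocessing. With probability at least $1-\sigma$ it returns an exact maximizer of $\ip yx$ over $\K_d$.
\item[(b)] Under Assumption~\ref{ass}, every learner for linear losses has time exponent at least $4$.
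\item[(c)] Under Assumption~\ref{ass}, every learner for quadratic losses has time exponent at least $3$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:tradeoff}
Suppose Assumption~\ref{ass} holds, and let $\alpha\in[0,1]$ and $c>0$. No learner for linear losses on $\K_d$ has amortized time $d^{1+o(1)}T^\alpha$ per round and expected regret $d^{o(1)}T^{(3-\alpha)/4-c}$.
\end{corollary}

\begin{remark}
This tradeoff is tight. Split the rounds into $B\approx T^{(1+\alpha)/2}$ blocks and run lazy projected gradient descent \cite{Haz16} on the block losses. Compute each projection to distance $D/\sqrt B$ with $O(B)$ Frank--Wolfe steps. The regret is $O(GDT/\sqrt B)=O(GDT^{(3-\alpha)/4})$, and the total time is $\tO(dB^2)=\tO(dT^{1+\alpha})$.
\end{remark}

\section{Linear Optimization via Decoding}\label{sec:loo}

One subroutine drives both the algorithm and the lower bounds. It shows that a vector correlated with a hidden direction reveals that direction and all earlier ones.

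\begin{lemma}\label{lem:decode}
There is an algorithm $\mathrm{Decode}(s,z,\sigma)$, for $z\in\R^{d-r}$ with $\|z\|\le1$ and $\sigma\in(0,1/2)$, that runs in time $\tO(d\log(1/\sigma))$. With probability at least $1-\sigma$ it returns an index $J\in\{0,\dots,L\}$ and the solutions $P_{s,1},\dots,P_{s,J}$, where
\begin{equation}\label{eq:small}
|\ip z{a_{s,i}}|<\gamma\quad\text{and}\quad|\ip z{b_{s,i}}|<\gamma\qquad\text{for all }i>J.
\end{equation}
\end{lemma}

\begin{proof}
Let $u$ be the restriction of $z$ to one block, and let $H\subseteq\F_q^2$ be the set of coordinates where $u$ has absolute value at least $\gamma/(2\sqrt q)$. Then $|H|\le4q/\gamma^2$.

Suppose $|\ip u{\mathrm{Enc}(M)}|\ge\gamma$, and let $A'$ be the number of points of $H$ on the graph of $M$. The coordinates outside $H$ contribute at most $\gamma/2$ to the inner product. By Cauchy--Schwarz, those in $H$ contribute at most $\sqrt{A'/q}$. Hence $A'\ge A:=\gamma^2q/4$. Since $q>64L^3/\gamma^6$, we have $A^2>L^3|H|$. Theorem~\ref{thm:gs} therefore gives, in time $L^{O(1)}$, a list containing every such $M$ of degree at most $L^3$.

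Do this for all $2L$ blocks, obtaining at most $d$ candidates. In a block of index $i$, discard every candidate that is not the description, in our format, of $i$ polynomials over $\F_p$ of degree less than $rL$.

Now draw $\lceil\log_2(d/\sigma)\rceil$ independent uniform points of $\F_p$, and evaluate all of $P_{s,1},\dots,P_{s,L}$ at them. By Lemma~\ref{lem:puzzle} this takes time $\tO(d\log(1/\sigma))$. Accept a candidate if each of its polynomials takes the right values at these points. The true $M_{s,i}$ is always accepted if it is listed. Any other candidate passes each point with probability at most $rL/p\le1/2$. So with probability at least $1-\sigma$ no false candidate is accepted.

Return an accepted candidate of largest index $J$, or $J=0$ if there is none. An index $i>J$ violating \eqref{eq:small} would have put $M_{s,i}$ on a list, contradicting the choice of $J$.
\end{proof}

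\begin{algorithm}
\caption{Linear optimization over $\K_d$}\label{alg:loo}
\begin{algorithmic}
\STATE \textbf{Input:} $y=(y^\circ,y')$, failure probability $\sigma$
\STATE compute a maximizer $x_{\mathcal W}$ of $\ip yx$ over $\mathcal W$
\STATE set $s=\mathrm{sign}(y^\circ)$, with $\mathrm{sign}(0)=1$, and $\mu=\min_l|y^\circ_l|$
\STATE if $\|y'\|\ge\mu$, return $x_{\mathcal W}$
\STATE run $\mathrm{Decode}(s,y'/\mu,\sigma)$ to obtain $J$ and $P_{s,1},\dots,P_{s,J}$
\STATE if $J<L$, compute $P_{s,J+1}$ by Lemma~\ref{lem:puzzle}
\STATE return the best of $x_{\mathcal W}$ and the points $v_{s,j}$ with $j\le\min\{J+1,L\}$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Over the first factor of $\mathcal W$, a maximizer is obtained from $s$ by zeroing a coordinate where $|y^\circ_l|=\mu$. Over the second factor, a maximizer is found by sorting the absolute values of the entries of $y'$. The time bound now follows from Lemmas~\ref{lem:puzzle} and~\ref{lem:decode}. By Lemma~\ref{lem:ball},
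\begin{equation}\label{eq:wall}
\ip y{x_{\mathcal W}}\ge\|y^\circ\|_1-\mu+3\|y'\|.
\end{equation}

We show that every chain point the algorithm ignores is no better than a point it considers. If $\tilde s\ne s$, then $\ip{y^\circ}{\tilde s}\le\|y^\circ\|_1-2\mu$, so
\[
\ip y{v_{\tilde s,j}}\le\max\{0,\|y^\circ\|_1-2\mu\}+2\|y'\|\le\ip y{x_{\mathcal W}}.
\]
If $\|y'\|\ge\mu$, then \eqref{eq:wall} also gives $\ip y{v_{s,j}}\le\|y^\circ\|_1+2\|y'\|\le\ip y{x_{\mathcal W}}$.

Otherwise, suppose that Decode succeeds, and let $j=J+1+m\le L$ with $m\ge1$. By \eqref{eq:small} and $\|y^\circ\|_1\ge r\mu$,
\begin{align*}
\ip y{v_{s,j}-v_{s,J+1}}
&=-\frac{\kappa m}r\|y^\circ\|_1+\ip{y'}{b_{s,j}-b_{s,J+1}}+\frac1k\sum_{i=J+1}^{j-1}\ip{y'}{a_{s,i}}\\
&\le m\mu(3\gamma-\kappa)\le0.\qedhere
\end{align*}
\end{proof}

\section{Hardness via Simulation}\label{sec:hard}

For $s\in\{\pm1\}^r$ and $J\in[k^2]$, define
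\[
\phi_{s,J}=\eps\sum_{i=\max\{1,J-k+1\}}^{J}(a_{s,i}-b_{s,i}),\qquad
\psi_{s,J}=\eps\sum_{i=J+1}^{J+k}(a_{s,i}+b_{s,i}),\qquad
\theta_J=\frac{\eps\min\{J,k\}}k.
\]
The vectors $\phi_{s,J}$ and $\psi_{s,J}$ are orthogonal, and each has norm at most $\sqrt2$. The loss at level $J$ is
\[
f_{s,J}(x)=r\big(r-\ip s{x^\circ}\big)+\theta_J-\ip{\phi_{s,J}}{x'}.
\]
It can be written down in time $\tO(d)$ from $s$ and the first $J$ solutions, and its gradient has norm at most $G$. Let $f^+_{s,J}(x)=f_{s,J}(x)+G\dist(x,\K_d)$. The next lemma says that a point with small loss is correlated with directions beyond level $J$.

\begin{lemma}\label{lem:geom}
For every $x\in\R^d$,
\begin{equation}\label{eq:geom}
f^+_{s,J}(x)\ge0\qquad\text{and}\qquad f^+_{s,J}(x)+\ip{\psi_{s,J}}{x'}\ge\eps.
\end{equation}
Moreover, $f_{s,J}(v_{s,j})\le r/L$ for every $j>J$.
\end{lemma}

\begin{proof}
Write $f,\phi,\psi$ without subscripts. The affine functions $f(x)$ and $f(x)+\ip\psi{x'}$ have gradients of norm at most $\sqrt{r^3+4}\le G$. It therefore suffices to prove \eqref{eq:geom} on $\K_d$, and hence on $\mathcal W$ and on the chains.

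If $x$ lies in $\mathcal W$ or on the chain of some $\tilde s\ne s$, then $\ip s{x^\circ}\le r-1$. Both affine functions are then at least $r-2\|x'\|$, which is at least $1$ by \eqref{eq:rho}.

On the chain of $s$ we have $f(v_{s,j})=r\kappa j+\theta_J-\ip\phi{w_{s,j}}$. From \eqref{eq:chain} we read off the following values.
\[
\begin{array}{c|cccc}
 & j\le J-k & J-k<j\le J & J<j\le J+k & j>J+k\\ \hline
\theta_J-\ip\phi{w_{s,j}} & =\eps & \ge\eps & =0 & =0\\
\ip\psi{w_{s,j}} & =0 & =0 & \ge\eps & =\eps
\end{array}
\]
In the two middle columns the $\eps$ comes from $b_{s,j}$. In the outer columns it comes from $k$ of the vectors $a_{s,i}$, each accounting for $\eps/k$. This proves \eqref{eq:geom}. For $j>J$ we get $f(v_{s,j})=r\kappa j\le r/L$.
\end{proof}

\begin{proposition}\label{prop:sim}
Suppose Assumption~\ref{ass} holds. Let $c\in(0,1]$, let $N$ be admissible, and put $J_t=\lceil tN/T\rceil$. There is no learner with horizon $T$ and total time at most $\eps^cNd$ that satisfies
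\begin{equation}\label{eq:low}
\E\sum_{t=1}^Tf^+_{s,J_t}(x_t)\le\eps^{1+c}T
\end{equation}
on the sequence $f_{s,J_1},\dots,f_{s,J_T}$ for every $s$. This holds even if the learner is given $s$ after its preprocessing.
\end{proposition}

\begin{proof}
Suppose such a learner exists. A round takes at least $d$ steps, so $T\le\eps^cN$. In particular $J_t-J_{t-1}\le2N/T$, where $J_0=0$.

Given $s$, we simulate the learner. Before round $t$ we hold the first $J_{t-1}$ solutions. In round $t$ we do the following.
\begin{enumerate}
\item Obtain the play $x_t$ and run $\mathrm{Decode}\big(s,x_t'/(2r),1/(6T)\big)$.
\item If the returned index is at least $J_t$, take the first $J_t$ solutions from the output. Otherwise solve puzzles $J_{t-1}+1,\dots,J_t$ by Lemma~\ref{lem:puzzle}.
\item Write down $f_{s,J_t}$ and give it to the learner.
\end{enumerate}

Compare this with the run of the learner on the true sequence, using the same coins. Call round $t$ of that run \emph{costly} if $f^+_{s,J_t}(x_t)>\eps/2$. The terms in \eqref{eq:low} are nonnegative, so the expected number of costly rounds is at most $2\eps^cT$. With probability at least $5/6$ there are at most $12\eps^cT$ of them. With probability at least $5/6$ no call to Decode fails, in which case the simulation coincides with the true run. Assume that both events occur.

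If round $t$ is not costly, Lemma~\ref{lem:geom} gives $\ip{\psi_{s,J_t}}{x'_t}\ge\eps/2$. The vector $\psi_{s,J_t}$ is $\eps$ times a sum of $2k$ hidden directions with indices above $J_t$. One of them therefore has inner product at least $1/(8kr)\ge\gamma$ with $x'_t/(2r)$. By \eqref{eq:small}, Decode returns an index above $J_t$.

So we solve puzzles ourselves only in costly rounds. The total time is at most
\[
\eps^cNd+T\cdot\tO(d)+12\eps^cT\cdot\frac{2N}T\cdot\tO(d)=\tO(\eps^cNd).
\]
Stop the simulation if it exceeds this bound. Since $J_T=N$, it outputs the first $N$ solutions with probability at least $2/3$, contradicting Lemma~\ref{lem:prefix}.
\end{proof}

\subsection{Online Bounds}

In the next two proofs we may take $c\in(0,1]$ to be rational. We run the learner with $\eta$ equal to the largest power of two not exceeding $\eps^{1+c/8}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
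Suppose a learner has time exponent $4-c$, and let $N=k^2=\eps^{-4}$. Since $(4-c)(1+c/8)\le4-c/2$, its time is at most $d^{1+o(1)}\eps^{c/2}N$. By Lemma~\ref{lem:geom}, the comparator $v_{s,L}$ has loss at most $r/L$ in every round. Hence
\[
\E\sum_tf^+_{s,J_t}(x_t)\le\big(d^{o(1)}\eps^{1+c/8}+r/L\big)T.
\]
For large $h$ this contradicts Proposition~\ref{prop:sim} with $c/9$ in place of $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Suppose a learner has time exponent $3-c$. Let $N$ be the largest power of two not exceeding $\eps^{-3+c/4}$. Since $(3-c)(1+c/8)\le3-5c/8$, the learner's time is at most $d^{1+o(1)}\eps^{3c/8}N$. Feed it the quadratic losses
\[
f_{s,J_t}(x)+\tfrac12\|x-(s,0)\|^2.
\]
Their linear parts have norm at most $(r+1)\sqrt r+2\le G$.

Consider the comparator $x^*=\frac1k\sum_{j=N+1}^{N+k}v_{s,j}$. It satisfies $f_{s,J_t}(x^*)\le r/L$ for all $t$, and
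\[
\|x^*-(s,0)\|^2\le\frac{(\kappa L)^2}r+\frac1k+\frac{N+k}{k^2}=O(\eps^{1+c/4}).
\]
The added quadratic is nonnegative, so the regret guarantee gives $\E\sum_tf^+_{s,J_t}(x_t)\le d^{o(1)}\eps^{1+c/8}T$. This again contradicts Proposition~\ref{prop:sim} with $c/9$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tradeoff}]
Decreasing $c$ if necessary, assume that $\nu=(1+\alpha)/4+c$ is rational. With $T=\lceil\eta^{-1/\nu}\rceil$, such a learner has average regret $d^{o(1)}\eta$. Its time exponent is $(1+\alpha)/\nu<4$.
\end{proof}

\subsection{Offline Bounds}

Consider two tasks with input $z\in\R^d$ and output $x\in2D\B$. In \emph{projection}, the error is the distance from $x$ to the Euclidean projection $\Pi(z)$ of $z$ onto $\K_d$. In \emph{smooth minimization}, the error is $\frac12\|x-z\|^2-\frac12\|\Pi(z)-z\|^2$ if $x\in\K_d$, and an infeasible output is charged $9D^2$.

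\begin{corollary}\label{cor:offline}
Under Assumption~\ref{ass}, projection onto $\K_d$ has time exponent at least $2$, and smooth minimization over $\K_d$ has time exponent at least $1$.
\end{corollary}

\begin{proof}
Suppose projection has exponent $2-c$. With a step size $\tau=\Theta(D/(G\sqrt T))$, the points $\Pi(-\tau\sum_{i<t}g_i)$ have regret $O(GD\sqrt T)$ on linear losses \cite{Haz16}. Take $T=\lceil\eta^{-2}\rceil$ and compute each of these points with expected error $d^{o(1)}\eta$. This adds at most $2Gd^{o(1)}\eta T$ to the expectation of \eqref{eq:regret}. The resulting learner has exponent $4-c$, contradicting Theorem~\ref{thm:main}(b).

By strong convexity, $\|x-\Pi(z)\|^2$ is at most twice the minimization error. Exponent $1-c$ for minimization would therefore give exponent $2-2c$ for projection at accuracies $\eta\ge d^{-1/2}$. This range includes the accuracy used in the proof of Theorem~\ref{thm:main}(b).
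\end{proof}

Thus projection onto $\K_d$ is polynomially slower than linear optimization, by exactly the power of the accuracy that Frank--Wolfe pays. Lemma~\ref{lem:decode} also turns the classical lower bounds for first-order methods into bounds on time.

\begin{theorem}\label{thm:first}
There are explicit convex functions $U_s$ and $V_s$ on the unit ball of $\R^{d-r}$, indexed by $s\in\{\pm1\}^r$, such that $U_s$ is $1$-Lipschitz and $V_s$ is $4$-smooth. Given $s$ and a point, their values and subgradients can be computed exactly, with probability at least $1-\sigma$, in time $\tO(d\log(1/\sigma))$. Under Assumption~\ref{ass}, minimizing $U_s$ on input $s$ has time exponent at least $2$, and minimizing $V_s$ has time exponent at least $1/2$. Here the error is the suboptimality of an output in the ball.
\end{theorem}

\section{Discussion}

Under Assumption~\ref{ass}, fast linear optimization guarantees, up to $d^{o(1)}$ factors, no more than what Online Frank--Wolfe extracts from it. Knowing the set, reading the program and preprocessing do not change the exponent. A faster learner must either pay polynomially for the dimension, as in \cite{HM20}, or use further structure of the set.

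The result is conditional, and this seems unavoidable at present. The vector $z-\Pi(z)$ maximizes the function $\ip yz-\max_{x\in\K_d}\ip yx-\frac12\|y\|^2$, which can be evaluated in nearly linear time. An unconditional version of Corollary~\ref{cor:offline} would be a polynomially superlinear time lower bound for a search problem of this kind.

Three limitations suggest further questions. Our polytopes are engineered, and we do not know a natural family with the same behavior. Our linear optimization is randomized, because the solutions are checked at random points. Finally, the hard horizon is a small power of $d$. Some restriction of this kind is necessary, since the bound of \cite{HM20} wins when $T$ is a large power of $d$, but we have not determined the best possible relation between the two.

\appendix

\section{Proof of the first-order bounds}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
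Let $N=k^2$. Write $u_i=\ip{a_{s,i}}x$ for $i\in[N]$, and $u_0=1/k$. Following the chains of \cite{Nem94} and \cite{Nes04,WS16}, define
\[
U_s(x)=\max_{i\in[N]}(u_i-\kappa i),\qquad
V_s(x)=\frac12\sum_{i=1}^N(u_{i-1}-u_i-2\gamma)_+^2 .
\]
Both are convex, and $U_s$ is $1$-Lipschitz. The linear part of $x\mapsto(u_{i-1}-u_i)_i$ has norm at most $2$, so $V_s$ is $4$-smooth.

\emph{Evaluation.} Run $\mathrm{Decode}(s,x,\sigma)$, and solve puzzle $J+1$ if $J<N$. For $i\ge J+2$, inequality \eqref{eq:small} and $2\gamma<\kappa$ give
\[
u_i-\kappa i<u_{J+1}-\kappa(J+1)\qquad\text{and}\qquad u_{i-1}-u_i-2\gamma<0.
\]
These terms affect neither the values nor the subgradients. The other terms involve only directions that we know.

\emph{Hardness for $U_s$.} The unit vector $-\frac1k\sum_{i\le N}a_{s,i}$ has value at most $-1/k$. A point with error at most $1/(2k)$ therefore has $u_N\le-1/(2k)+\kappa N\le-\gamma$, and decoding it yields the first $N$ solutions. Run an algorithm of exponent $2-c$, where $c\in(0,1]$, with $\eta=\Theta(k^{-1-c/4})$. By Markov's inequality it finds such a point with probability $1-o(1)$. Its time is $d^{1+o(1)}Nk^{-c/2}$, contradicting Lemma~\ref{lem:prefix}.

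\emph{Hardness for $V_s$.} The minimum is $0$, attained at $\frac1k\sum_{i\le N}a_{s,i}$. If $u_N<\gamma$, then
\[
\sum_{i=1}^N(u_{i-1}-u_i-2\gamma)_+\ge\frac1k-\gamma-2\gamma N\ge\frac1{2k},
\]
so $V_s(x)\ge1/(8N^2)$ by Cauchy--Schwarz. Decoding any point with smaller error thus yields the first $N$ solutions. An algorithm of exponent $\frac12-c$, where $c\in(0,\frac12]$, run with $\eta=\Theta(N^{-2-c})$, finds such a point with probability $1-o(1)$ in time $d^{1+o(1)}N^{1-c}$. This also contradicts Lemma~\ref{lem:prefix}.
\end{proof}

\section{Miscellaneous proofs}

\begin{proof}[Proof of Lemma~\ref{lem:puzzle}]
The degree of $\hat F_s$ is at most its number of leaves, so $\deg P_{s,i}\le r(L-1)$. To evaluate $P_{s,i}$ at $\xi$, compute $\chi(\xi)$ in time $L^{O(1)}$ and add up $d/L$ values of $\hat F_s$. Each value takes $O(r)$ field operations. To find the coefficients, evaluate at $rL<p$ points and interpolate in time $L^{O(1)}$.
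\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prefix}]
The sum $\sum_{\xi=0}^{L-1}P_{s,i}(\xi)$ counts, modulo $p$, the satisfying assignments of $F_s$ whose first group is the binary expansion of $i-1$. There are at most $d<p$ of them, so the residue determines the count.

Any formula with $\log_2(Nd)$ variables and a description of at most $r$ bits can be written as some $F_s$ in which the leading $\log_2(L/N)$ variables of the first group are unused. The first $N$ solutions then give its number of satisfying assignments, in additional time $L^{O(1)}$.

Suppose the algorithm in the lemma exists, and let $F$ be a formula with $n$ variables and size at most $n^\ell$. Put $h=\lfloor n/B\rfloor$, with a constant $B$ so large that $Ld$ and the preprocessing time are at most $2^{n/2}$ for large $n$. Then $\log d=\Theta(n)$. Prepare $O(n)$ independent copies of the algorithm, each with its own preprocessing.

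Fix all but $\log_2(Nd)$ variables of $F$ in each of the $2^n/(Nd)$ possible ways. Each restricted formula has a description of $O(n^\ell\log n)\le r$ bits. Run all copies on it, take the majority answer, and undo their writes to memory. By a Chernoff bound and a union bound, all the counts are correct with probability at least $2/3$. Their sum is the count for $F$.

The total time is $(2^{n/2}+2^n\eps^c)\,n^{O(1)}$. Since $\eps^c=2^{-\Omega(n)}$, this contradicts Assumption~\ref{ass}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ball}]
We have $i^{-1/2}\le\lambda_i\le2i^{-1/2}$, so $\|\lambda\|^2\le4(1+\ln d)$. This gives the second inclusion. For the first, take any $y$ and let $\bar y_1\ge\bar y_2\ge\cdots$ be the absolute values of its entries, followed by a zero. The vector $\bar y$ is a nonnegative combination of indicators of initial segments, so the triangle inequality gives
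\[
\|y\|\le\sum_i(\bar y_i-\bar y_{i+1})\sqrt i=\sum_i\bar y_i\big(\sqrt i-\sqrt{i-1}\big)\le\sum_i\bar y_i\lambda_i=\max_{x\in\mathcal P}\ip yx.\qedhere
\]
\end{proof}

\end{document}
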